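\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mn}{\texorpdfstring{M$^\natural$}{M-natural}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
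\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Gauss}{\mathrm{N}}

\title{Online Inverse Optimization under \Mn-Concave Objectives:\\
Learning Gross Substitutes Demand in Polylogarithmically Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online inverse optimization, a \emph{learner} watches an \emph{agent} solve a sequence of problems and tries to recommend equally good actions without seeing the objective.
Known regret bounds grow with the number of parameters of the objective.
We consider an agent whose objective is an \emph{arbitrary} \Mn-concave (gross substitutes) function of $d$ items, a class with $2^{\Omega(d)}$ degrees of freedom.
When item prices are independent, we obtain regret $\eps dT+O_\eps(d\log d)$ over $T$ rounds, in polynomial time for every fixed $\eps>0$.
Thus $O_\eps(\log d)$ rounds suffice to predict all but an $O(\eps)$ fraction of the agent's decisions, and this dependence on $d$ is optimal.
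Polylogarithmically many rounds suffice when prices have any Gaussian copula in which a constant share of each variance is independent noise.
The proof combines the exchange property with a junta theorem for Gaussian vectors of arbitrary covariance.
Corrupted feedback adds a term linear in the unknown amount of corruption.
When an adversary chooses the base prices, we show that a polynomial additive term is achievable exactly when its set of choices has polynomial covering numbers.
In contrast, submodular objectives require exponentially many rounds even under independent prices.
\end{abstract}

\section{Introduction}\label{sec:intro}
Inverse optimization \citep{AO01} asks what a decision maker wants, given what it does.
In the online version of \citet{BPS17}, an \emph{agent} solves one problem per round.
A \emph{learner} recommends an action before seeing the agent's choice, and its \emph{regret} is the total objective value lost by its recommendations.

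Linear objectives in dimension $d$ are now well understood.
After bounds logarithmic in the horizon $T$ \citep{BFL21,GGK21,STBO25}, \citet{OS26} obtained the finite bound $O(d\log d)$ for M-convex action sets.
For arbitrary action sets, \citet{Dew26} and \citet{Cai26} obtained $O(d)$, and \citet{Sak26} and \citet{Gup26} reached the optimal $O(\sqrt d)$ for Euclidean unit balls.

A linear objective cannot express that one item is worth less once another has been bought.
The standard model of such substitution is the class of \emph{gross substitutes} valuations \citep{KC82}, which are the \emph{\Mn-concave} set functions of discrete convex analysis \citep{FY03,Mur03}.
We study an agent who solves
\begin{equation}\label{eq:agent}
\text{maximize}\quad f(x)-\ip{p_t,x}\qquad\text{subject to}\quad x\in X_t
\end{equation}
in round $t$.
Here $f$ is a hidden \Mn-concave function of $d$ items, $p_t$ is a price vector, and $X_t$ consists of the bundles in stock.

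The results above pay for the number of parameters or, in the case of \citet{Dew26}, for the metric entropy of the class of objectives.
For \Mn-concave functions, both are exponential in $d$.
\citet{OS26} end their paper by asking which structures allow a learner to beat the dimension of the space of objectives.
Their analysis uses the exchange property of action sets that the learner \emph{knows}.
We show that the exchange property is also useful when it belongs to the \emph{unknown} objective.

\begin{table}[t]
\caption{Regret for a hidden objective on $\{0,1\}^d$ with marginal utilities in $[-1,1]$, where the trivial bound is $dT$. The accuracy $\eps$ and the noise level $\sigma$ are constants, and $\cN$ is a covering number of the adversary's set of base prices. Each of our upper bounds grows by $O(C)$ when $C$ decisions are corrupted.}\label{tab:results}
\centering\small
\begin{tabular}{lllll}
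\toprule
& Reference & Objective & Prices and stock & Regret\\
\midrule
Upper & \citet{Cai26}, applied in $\R^{2^d}$ & arbitrary & adversarial & $2^{O(d)}$\\
& Theorem~\ref{thm:main} & \Mn-concave & independent & $\eps dT+O(d\log d)$\\
& Theorem~\ref{thm:main} & \Mn-concave & Gaussian copula & $\eps dT+d\,\mathrm{polylog}\,d$\\
& Theorem~\ref{thm:robust} & \Mn-concave & adversarial with noise & $\eps dT+\cN d\,\mathrm{polylog}\,d$\\
\midrule
Lower & Theorem~\ref{thm:lower-indep} & \Mn-concave & independent & $\Omega(d\min\{T,\log d\})$\\
& Theorem~\ref{thm:lower-cover} & \Mn-concave & adversarial with noise & $\Omega(dT)$, $T\le\cN^{\Omega(1)}$\\
& Theorem~\ref{thm:lower-submod} & submodular & independent & $\Omega(dT)$, $T\le2^{\Omega(d)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contribution}
Under random prices, the choices of every \Mn-concave agent can be predicted after very few rounds.
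We state the results here for one unit of each item; the upper bounds hold for any number of units.
See also Table~\ref{tab:results}.
\begin{itemize}
\item For independent prices and availabilities, a deterministic algorithm has expected regret $\eps dT+O_\eps(d\log d)$.
For prices with a Gaussian copula whose correlation matrix is at least $\sigma^2I$, the additive term is $d(\log d)^{O_{\eps,\sigma}(1)}$, however many common factors there are (Theorem~\ref{thm:main}).
\item The guarantee tolerates an unknown amount of corruption at an additive cost.
It also tolerates an adaptive adversary who shifts the prices, at the cost of a covering number (Theorem~\ref{thm:robust}).
These covering numbers characterize the adversaries against which a polynomial additive term is possible (Corollary~\ref{cor:char}).
\item The term $d\log d$ is optimal, and the constant in front of it must be exponential in a power of $1/\eps$ (Theorem~\ref{thm:lower-indep}).
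If the objective is only submodular, the regret is $\Omega(dT)$ for exponentially many rounds (Theorem~\ref{thm:lower-submod}).
\end{itemize}

The upper bounds rest on a structural fact: for most items, the agent's decision is nearly determined by a few of the prices.
By the exchange property, a change in one price affects at most two items.
Hence the average decision has bounded total influence.
For independent inputs, such a function is close to a \emph{junta}, a function of boundedly many coordinates \citep{Fri98}.
We prove that, for Gaussian inputs with any covariance, polylogarithmically many coordinates suffice (Lemma~\ref{lem:junta}).
A multiplicative-weights learner then pays only a factor $\log d$ for not knowing these coordinates.

Our bounds are weaker in form than those for linear objectives, since they need some randomness in the prices and have a term linear in $T$.
The lower bounds show that neither feature can be removed without an exponential dependence on $d$.
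Our constants are very large, and we do not determine the optimal power of $1/\eps$ in the exponent.

\paragraph{Motivation for the Error Scale.}
An error of $\eps$ times the total stock is a small relative error when a constant fraction of the stock is sold, as when the agent is a firm or a whole market.
For an agent who buys only a few items, Theorem~\ref{thm:warm} gives an error proportional to the bundle size under independent prices, with a larger polynomial additive term.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model.
Section~\ref{sec:warm} introduces the algorithm and proves the bound for small bundles.
Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:robust} adds corruptions and adversarial shifts.
Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} lists open problems.

\subsection{Related Work}
Learning demand from prices and purchases was studied by \citet{BV06}, who showed that general concave utilities cannot be learned in the distribution-free model.
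Efficient algorithms are known for linear and other parametric utilities, and for separable utilities with richer feedback \citep{ZR12,BDM14,ACD15}.
We are not aware of an earlier subexponential guarantee for all gross substitutes valuations from observed choices.

Learning a valuation from its \emph{values} is a different problem.
\citet{BH18} showed that matroid rank functions are hard to learn under general distributions and easy under product distributions.
\citet{FV16} approximated all bounded submodular functions by juntas.
Those results concern the value of a random bundle, whereas we need the optimal bundle.
Theorem~\ref{thm:lower-submod} shows that submodularity does not suffice for our problem.
\citet{OS24} study online maximization of \Mn-concave functions from value feedback.

Section~\ref{sec:warm} is an instance of low-degree learning over product spaces \citep{LMN93,BOW10}, and the online learner is Winnow \citep{Lit88}.
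Friedgut's theorem has been extended to continuous product spaces and applied to Lipschitz maps between them \citep{Aus16,BEF16}; see also \citet{KMS12}.
For independent inputs, Lemma~\ref{lem:junta} is a variant of those results.
Its low-degree step follows \citet{Pis86} and \citet{KOS08}.
The step that handles arbitrary covariance combines hypercontractivity with Maurey's sampling argument \citep{Pis81}.
The closest result we know is the sparsification of suprema of Gaussian processes by \citet{DNOS24}.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation.}
We write $[d]=\{1,\dots,d\}$ and assume $d\ge3$.
The entries of a vector $x$ are $x(i)$, its restriction to $J\subseteq[d]$ is $x_J$, and the unit vectors are $\e_1,\dots,\e_d$.
The centered Gaussian law with covariance $\Sigma$ is $\Gauss(0,\Sigma)$.

\subsection{Problem Setting}
Item $i$ has at most $D(i)\ge1$ units, and $n=\sum_iD(i)$.
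The hidden objective is an \Mn-concave function $f\colon\prod_i\{0,\dots,D(i)\}\to\R\cup\{-\infty\}$ with $f(0)$ finite.

A round is described by a \emph{signal} $z\in\R^d$, where $z(j)$ measures how scarce item $j$ is.
The price $p_z(j)\in\R$ is a fixed nondecreasing function of $z(j)$.
The stock $b_z(j)\in\{0,\dots,D(j)\}$ is a fixed nonincreasing function of $z(j)$.
These functions are otherwise arbitrary, and the learner need not know them.
Put
\[
X_z=\{x\in\Z^d:0\le x\le b_z\},\qquad U_z(x)=f(x)-\ip{p_z,x},
\]
and let the \emph{demand} $x^*(z)$ be the lexicographically smallest maximizer of $U_z$ on $X_z$.

In round $t$, the learner sees $z_t$ and $X_t=X_{z_t}$ and recommends $\hat x_t\in X_t$.
It then observes the agent's action $x_t=x^*(z_t)$.
It never sees a value of $f$.
The \emph{prediction loss} and the \emph{regret} are
\[
L_T=\sum_{t=1}^T\|x_t-\hat x_t\|_1,\qquad R_T=\sum_{t=1}^T\bigl(U_{z_t}(x_t)-U_{z_t}(\hat x_t)\bigr).
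\]
Call an instance \emph{bounded} if $f$ is finite and adding one unit within $X_z$ changes $U_z$ by at most $1$.
Then $R_T\le L_T$.
Our upper bounds are on $L_T$ and hold for all instances.
Our lower bounds are on $R_T$ and use bounded instances.

Signals will be Gaussian, with a covariance matrix of the following kind.
\begin{assumption}\label{ass:cov}
The diagonal entries of $\Sigma$ are at most $1$, and $\sigma^2I\preceq\Sigma\preceq\rho I$.
The learner knows $\sigma\in(0,1]$ and $\rho\ge1$, but not $\Sigma$.
\end{assumption}
The choice $\rho=d$ is always valid.

\begin{remark}[On the signal model]
Since prices are arbitrary monotone functions of signals, the assumption restricts only their dependence structure.
For log-normal prices, $z$ is the vector of standardized log-prices.
For any Gaussian copula with known continuous marginals, the learner obtains $z$ by coordinatewise quantile transforms.
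Independent prices with any known marginals give $\sigma=\rho=1$, by randomizing the transform at atoms.
\end{remark}

\subsection{Corrupted Feedback}
In Section~\ref{sec:robust}, an adaptive adversary may replace the agent's action by any $x_t\in X_t$.
The corruption level is
\[
C=\sum_{t=1}^T\|x_t-x^*(z_t)\|_1,
\]
and it is unknown to the learner.
Measuring the loss against $x^*(z_t)$ instead of $x_t$ changes $L_T$ by at most $C$.

\subsection{\Mn-Concave Functions}
For $x\in\Z^d$, define the extra entry $x(0)=-\sum_{i\in[d]}x(i)$, and put $\e_0=0$.

\begin{definition}[{\citealp[Section~6.1]{Mur03}}]\label{def:M}
A function $f$ is \emph{\Mn-concave} if the following holds whenever $f(x)$ and $f(y)$ are finite.
For every $k\in\{0,\dots,d\}$ with $x(k)>y(k)$, there is $l\in\{0,\dots,d\}$ with $x(l)<y(l)$ and
\[
f(x)+f(y)\le f(x-\e_k+\e_l)+f(y+\e_k-\e_l).
\]
\end{definition}

The next proposition expresses the known substitutes property and the law of aggregate demand \citep{MS09}.
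We include a proof that covers stock limits and ties.

\begin{proposition}\label{prop:exchange}
Let $z'$ be obtained from $z$ by increasing entry $j$, and put $x=x^*(z)$ and $y=x^*(z')$.
Then $\|x-y\|_1\le2(x(j)-y(j))$.
\end{proposition}
\begin{proof}
Suppose $x(k)>y(k)$ for some $k\in\{0,\dots,d\}\setminus\{j\}$.
Take $l$ from Definition~\ref{def:M}, and put $x'=x-\e_k+\e_l$ and $y'=y+\e_k-\e_l$.
If $l\ne0$, then $x'(l)\le y(l)\le b_{z'}(l)\le b_z(l)$.
If $k\ne0$, then $y'(k)\le x(k)\le b_z(k)=b_{z'}(k)$.
Thus $x'\in X_z$ and $y'\in X_{z'}$.
Giving index $0$ the price zero, we have
\[
U_z(x')+U_{z'}(y')-U_z(x)-U_{z'}(y)\ge p_{z'}(l)-p_z(l)\ge0.
\]
So $x'$ and $y'$ are also maximizers, and they are lexicographically larger than $x$ and $y$, respectively.
This contradicts $x'+y'=x+y$.
Hence $x(k)\le y(k)$ for all $k\ne j$.
The claim follows because the $d+1$ entries of $x-y$ sum to zero.
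\end{proof}

We encode a bundle $x$ by $n$ bits.
For each \emph{unit} $u=(i,k)$ with $k\in[D(i)]$, the bit records whether $x(i)\ge k$.
This encoding preserves $\ell_1$-distances.
Let $F^*(z)\in\{0,1\}^n$ encode $x^*(z)$.
By Proposition~\ref{prop:exchange}, the map $F=F^*$ has the following property:
\begin{equation}\label{eq:variation}
\text{on every line parallel to $\e_j$, the total $\ell_1$-variation of $F$ is at most $2D(j)$.}
\end{equation}

\paragraph{Example 1: Hidden matroids.}
A linear function restricted to the independent sets of a matroid is \Mn-concave, and so is the rank function.
With zero prices, the former describes an agent who selects a maximum-weight independent set of the available items.
This is the matroid setting of \citet{OS26}, except that the matroid is hidden as well as the weights.

\paragraph{Example 2: Markets.}
If buyers have \Mn-concave valuations $f_1,\dots,f_h$, then
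$f(x)=\max\{\sum_af_a(x_a):\sum_ax_a=x\}$ is \Mn-concave \citep[Section~6.4]{Mur03}.
The agent can therefore be an unknown population of any size, of which the learner sees only total sales.

\section{Warm-up: Small Relative Error under Independent Prices}\label{sec:warm}
A \emph{dictionary} $\Psi$ is a finite set of functions $\R^d\to[-1,1]$ that contains the constant $1$ and is closed under negation.
For $W\ge1$, a function is \emph{$W$-representable} if it is a linear combination of $\Psi$ whose coefficients have $\ell_1$-norm at most $W$.
Algorithm~\ref{alg:winnow} runs Winnow over $\Psi$ for each unit.

\begin{algorithm}[t]
\caption{Unit-wise Winnow with dictionary $\Psi$ and parameter $W$}\label{alg:winnow}
\begin{algorithmic}[1]
\State Set $\gamma=1/(6W)$, and $\lambda_{u,\psi}=1$ for all units $u$ and $\psi\in\Psi$.
\For{$t=1,\dots,T$}
\State Receive $z_t$ and $X_t$. Predict $1$ for unit $u$ if $\sum_\psi\lambda_{u,\psi}\psi(z_t)>0$, and $0$ otherwise.
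\State Let $\hat x_t(i)$ be the number of units of item $i$ with prediction $1$, capped at the stock.
\State Observe $x_t$, and let $y_t\in\{0,1\}^n$ be its encoding.
\State For each mispredicted $u$ and each $\psi$, multiply $\lambda_{u,\psi}$ by $\exp(\gamma(2y_t(u)-1)\psi(z_t))$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:winnow}
Let $F\colon\R^d\to\{0,1\}^n$ be any map, and let $Q\colon\R^d\to\R^n$ have $W$-representable components.
On every input sequence, Algorithm~\ref{alg:winnow} satisfies
\[
L_T\le72nW^2\ln|\Psi|+8\sum_{t=1}^T\|Q(z_t)-F(z_t)\|_2^2+8\sum_{t=1}^T\|y_t-F(z_t)\|_1.
\]
\end{lemma}
\begin{proof}
Since $x_t\in X_t$, the loss is at most the total number of mispredicted units.
Fix $u$, let $\mathcal M$ be the set of rounds in which it is mispredicted, and put $\chi_t=2y_t(u)-1$.
For $t\in\mathcal M$, we have $\chi_t\sum_\psi\lambda_{u,\psi}\psi(z_t)\le0$.
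Since $e^{\gamma a}\le\cosh\gamma+a\sinh\gamma$ for $|a|\le1$, the total weight grows by a factor at most $\cosh\gamma\le e^{\gamma^2/2}$.
Hence every $\psi\in\Psi$ satisfies
\[
\gamma\sum_{t\in\mathcal M}\chi_t\psi(z_t)\le\ln|\Psi|+\gamma^2|\mathcal M|/2.
\]
Put $V=4Q_u-2$. The function $\gamma V$ is a convex combination of $\Psi$, so
\[
\sum_{t\in\mathcal M}\chi_tV(z_t)\le36W^2\ln|\Psi|+|\mathcal M|/2.
\]
Let $a_t=|Q_u(z_t)-F_u(z_t)|$.
If $y_t(u)=F_u(z_t)$, then $\chi_tV(z_t)\ge2-4a_t\ge1-4a_t^2$.
Otherwise, $\chi_tV(z_t)\ge-2-4a_t\ge-3-4a_t^2$.
Substituting these bounds and summing over $u$ proves the lemma.
\end{proof}

It remains to approximate $F^*$ in mean square.
In this section and the next, the feedback is uncorrupted.
Signals in different rounds may depend on each other arbitrarily.

\begin{theorem}\label{thm:warm}
Let $\eps\in(0,1]$, let each $z_t$ have law $\Gauss(0,I)$, and let $r=\E\|x^*(z_1)\|_1$ be the expected bundle size.
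With $\Psi$ and $W$ depending only on $d$, $n$, and $\eps$, Algorithm~\ref{alg:winnow} achieves
\[
\E[L_T]\le\eps(r+1)T+(n/\eps)^{O(1/\eps)}.
\]
\end{theorem}
\begin{proof}
Put $m=\lceil16/\eps\rceil$ and $N=\lceil8n/\eps\rceil$.
Split $\R$ into $N$ intervals of equal Gaussian measure, called cells.
Let $\Psi$ consist of the signed products of at most $m$ indicators that a given entry lies in a given cell.
Then $|\Psi|\le2(dN+1)^m$. Put $W=2^m(dN+1)^m$.

Let $F^*=\sum_{S\subseteq[d]}F^S$ be the Efron--Stein decomposition \citep[Section~8.3]{OD14}.
Its terms are orthogonal, $F^S$ depends only on $z_S$, and each component of $F^S$ is bounded by $2^{|S|}$.
If $z^{(j)}$ is $z$ with entry $j$ resampled, then
\[
\sum_S|S|\,\E\|F^S\|_2^2=\frac12\sum_j\E\|F^*(z)-F^*(z^{(j)})\|_2^2
\le\sum_j\E\bigl|x^*(z)(j)-x^*(z^{(j)})(j)\bigr|\le2r.
\]
The first inequality is Proposition~\ref{prop:exchange}.
Thus $P=\sum_{|S|\le m}F^S$ satisfies $\E\|F^*-P\|_2^2\le2r/m$.

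Let $\Pi$ be conditional expectation given the cells of all entries.
Obtain $z'$ from $z$ by resampling each entry within its cell.
By \eqref{eq:variation}, resampling entry $j$ changes $F^*$ by at most $2D(j)/N$ in expected $\ell_1$-norm.
Changing the entries one at a time gives
\[
\E\|F^*-\Pi F^*\|_2^2=\tfrac12\E\|F^*(z)-F^*(z')\|_1\le n/N.
\]
The components of $Q=\Pi P$ are $W$-representable.
Since $F^*-\Pi F^*$ is orthogonal to $\Pi(F^*-P)$, we get $\E\|F^*-Q\|_2^2\le n/N+2r/m\le\eps(r+1)/8$.
Now apply Lemma~\ref{lem:winnow} with $F=F^*$.
\end{proof}

\section{Learning in Polylogarithmically Many Rounds}\label{sec:main}
We now allow correlated prices and reduce the additive term to $n\,\mathrm{polylog}\,d$.
Lemma~\ref{lem:winnow} depends only logarithmically on $|\Psi|$, so the task is to make $W$ small.
We do so by finding approximating polynomials that involve few variables.
Throughout this section, $\xi\sim\Gauss(0,\Sigma)$ and Assumption~\ref{ass:cov} holds.
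Put $\|v\|_D=\frac1n\sum_jD(j)|v(j)|$.

\begin{lemma}\label{lem:shift}
Let $F\colon\R^d\to[0,1]^n$ be measurable and satisfy \eqref{eq:variation}.
Then
\[
\E\|F(\xi+v)-F(\xi)\|_1\le n\|v\|_D/\sigma\qquad\text{for all }v\in\R^d.
\]
If $F$ is smooth, then also $\sum_u\sum_j\E|\partial_jF_u(\xi)|\le n/\sigma$.
\end{lemma}
\begin{proof}
Given the other entries, $\xi(j)$ is Gaussian with variance $1/(\Sigma^{-1})_{jj}\ge\sigma^2$.
Its conditional density is therefore at most $1/(2\sigma)$.
A function $h$ on $\R$ with total $\ell_1$-variation at most $2D(j)$ satisfies $\int\|h(\tau+a)-h(\tau)\|_1\,d\tau\le2D(j)|a|$.
If $h$ is smooth, it also satisfies $\int\|h'(\tau)\|_1\,d\tau\le2D(j)$.
The first claim follows by shifting one entry at a time, and the second by summing over $j$.
\end{proof}

We use four standard facts about Gaussian space \citep[Chapter~11]{OD14}.
Let $G$ be smooth, with it and its gradient of at most polynomial growth.
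Write $G=\sum_kG^{(k)}$ for its orthogonal Hermite expansion by degree, and $\|G\|_{L^q}=(\E|G(\xi)|^q)^{1/q}$.
\begin{itemize}
\item[(G1)] If $\xi'$ is an independent copy of $\xi$, then $\E[G(\xi)G(\xi\cos\theta+\xi'\sin\theta)]=\sum_k(\cos\theta)^k\|G^{(k)}\|_{L^2}^2$.
\item[(G2)] For $k\ge1$, we have $\partial_j(G^{(k)})=(\partial_jG)^{(k-1)}$.
\item[(G3)] A polynomial $P$ of degree at most $m$ satisfies $\|P\|_{L^q}\le(q-1)^{m/2}\|P\|_{L^2}$ for $q\ge2$.
\item[(G4)] A polynomial $P$ in a standard Gaussian vector satisfies $\operatorname{Var}P\le\E\|\nabla P\|_2^2$.
\end{itemize}
The first three are usually stated for $\Sigma=I$, and they are invariant under linear changes of variables.
For an integer $m\ge1$, define
\begin{equation}\label{eq:kappa}
\kappa=\min\{(1+\ln d)^m,\ 3^m\rho\}.
\end{equation}

\begin{lemma}[Juntas under arbitrary covariance]\label{lem:junta}
Let $G\colon\R^d\to[0,1]$ be smooth, with $|\partial_jG|\le\Lambda$ for all $j$, and put $\alpha=\sum_j\E|\partial_jG(\xi)|$.
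For all integers $m,s\ge1$, there is a polynomial $Q$ of degree at most $m$ in at most $s$ of the variables such that $\|Q\|_{L^2}\le1$ and
\[
\|G-Q\|_{L^2}^2\le\frac{2\alpha}{\sqrt m}+\frac{3\sqrt\kappa\,(\alpha+\Lambda)}{s^{1/4}}.
\]
\end{lemma}
\begin{proof}
We first lower the degree.
Put $\xi_\tau=\xi\cos\tau+\xi'\sin\tau$.
For each $\tau$, the vector $\xi_\tau$ and its derivative in $\tau$ are independent with law $\Gauss(0,\Sigma)$.
Each entry of the derivative has mean absolute value at most $1$.
Integrating over $\tau$ gives $\E|G(\xi_\theta)-G(\xi)|\le\theta\alpha$.
Since $G$ takes values in $[0,1]$, (G1) yields
\[
2\sum_k\bigl(1-(\cos\theta)^k\bigr)\|G^{(k)}\|_{L^2}^2=\E\bigl(G(\xi_\theta)-G(\xi)\bigr)^2\le\theta\alpha.
\]
Take $\theta=1/\sqrt m$, so that $(\cos\theta)^k\le e^{-1/2}\le3/4$ for $k>m$.
Then $P=\sum_{k\le m}G^{(k)}$ satisfies
\begin{equation}\label{eq:degree}
\|G-P\|_{L^2}^2\le2\alpha/\sqrt m.
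\end{equation}

Next we bound the derivatives of $P$. Put $\alpha_j=\E|\partial_jG(\xi)|$ and let $q\ge2$.
By (G2) and H\"older's inequality,
\[
\|\partial_jP\|_{L^2}^2=\E[\partial_jP\cdot\partial_jG]\le\|\partial_jP\|_{L^q}\|\partial_jG\|_{L^{q/(q-1)}}.
\]
Using (G3) and $|\partial_jG|\le\Lambda$, we obtain
\begin{equation}\label{eq:level}
\|\partial_jP\|_{L^2}\le(q-1)^{m/2}\alpha_j^{1-1/q}\Lambda^{1/q}.
\end{equation}

We will take $Q=\E[P\mid\xi_J]$ for a set $J$ of at most $s$ indices.
The vector $\xi$ is a linear function of $\xi_J$ plus an independent Gaussian vector.
So $Q$ is a polynomial of degree at most $m$ in $\xi_J$.
Both $\|Q\|_{L^2}$ and $\|P-Q\|_{L^2}$ are at most $\|P\|_{L^2}\le1$.

Write $\xi(j)=\ip{a_j,g}$ with $g\sim\Gauss(0,I)$ and $\|a_j\|_2\le1$.
The gradient of $P$ with respect to $g$ is $V=\sum_ja_j\,\partial_jP$.
Let $\Pi_J$ be the orthogonal projection onto $\{a_j:j\in J\}^\perp$.
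Applying (G4) on this subspace, conditionally on $\xi_J$, gives
\begin{equation}\label{eq:poincare}
\|P-Q\|_{L^2}^2\le\E\|\Pi_JV\|_2^2.
\end{equation}
There is one choice of $J$ for each term in \eqref{eq:kappa}.

For the first term, take $q=2+\ln d$ in \eqref{eq:level}.
Concavity gives $\sum_j\alpha_j^{1-1/q}\le d^{1/q}\alpha^{1-1/q}$, so
\[
B:=\sum_j\|\partial_jP\|_{L^2}\le e(1+\ln d)^{m/2}(\alpha+\Lambda).
\]
If $B=0$, then $P$ is constant and $Q=P$.
Otherwise, draw $j_1,\dots,j_s$ independently with probabilities $\|\partial_jP\|_{L^2}/B$, and set
\[
V'=\frac Bs\sum_{l=1}^sa_{j_l}\frac{\partial_{j_l}P}{\|\partial_{j_l}P\|_{L^2}}.
\]
In the Hilbert space of square-integrable vector fields, $V'$ is an average of $s$ independent elements with mean $V$ and norm at most $B$.
Thus some outcome has $\E\|V-V'\|_2^2\le B^2/s$.
For $J=\{j_1,\dots,j_s\}$ we have $\Pi_JV'=0$, and \eqref{eq:poincare} gives $\|P-Q\|_{L^2}\le B/\sqrt s$.

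For the second term, let $J$ index the $\min\{s,d\}$ largest values $\alpha_j$.
Then $\alpha_j\le\alpha/s$ outside $J$.
The Gram matrix of the $a_j$ is $\Sigma\preceq\rho I$.
Hence \eqref{eq:level} with $q=4$ gives
\[
\E\|\Pi_JV\|_2^2\le\E\Bigl\|\sum_{j\notin J}a_j\,\partial_jP\Bigr\|_2^2
\le3^m\rho\sum_{j\notin J}\alpha_j^{3/2}\Lambda^{1/2}
\le\frac{3^m\rho\,(\alpha+\Lambda)^2}{\sqrt s}.
\]

With the better choice of $J$, we have $\|P-Q\|_{L^2}^2\le\|P-Q\|_{L^2}\le3\sqrt\kappa(\alpha+\Lambda)s^{-1/4}$.
Since $G-P$ is orthogonal to $P-Q$, adding \eqref{eq:degree} proves the lemma.
\end{proof}

We now fix the parameters of the algorithm.
Given $\eps\in(0,1]$, put
\begin{equation}\label{eq:params}
\delta=\eps/80,\qquad m=\lceil(\sigma\delta)^{-2}\rceil,\qquad s=\lceil(6m)^4\kappa^2\rceil,\qquad W=s^{3m}.
\end{equation}
Let $\bar z$ be $z$ with each entry clipped to $[-s,s]$.
The dictionary $\Psi$ consists of the signed monomials of degree at most $m$ in the entries of $\bar z/s$.
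Thus $|\Psi|\le2(d+1)^m$.

\begin{lemma}\label{lem:approx}
For every measurable $F\colon\R^d\to\{0,1\}^n$ satisfying \eqref{eq:variation}, there is a map $\bar Q$ with $W$-representable components such that $\E\|F(\xi)-\bar Q(\xi)\|_2^2\le9\delta n$.
\end{lemma}
\begin{proof}
Put $G(z)=\E F(z+\sigma\delta\zeta)$, where $\zeta\sim\Gauss(0,I)$.
This map is smooth and satisfies \eqref{eq:variation}.
Differentiating the Gaussian density shows that $|\partial_jG_u|\le\Lambda:=1/(\sigma\delta)$.
By Lemma~\ref{lem:shift},
\[
\E\|F-G\|_2^2\le\E\|F-G\|_1\le\delta n,\qquad \sum_u\sum_j\E|\partial_jG_u|\le n/\sigma.
\]
Apply Lemma~\ref{lem:junta} to each $G_u$.
The resulting polynomials $Q_u$ satisfy
\[
\E\|G-Q\|_2^2\le\frac{2n}{\sigma\sqrt m}+\frac1{2m}\cdot\frac{2n}{\sigma\delta}\le3\delta n.
\]
Hence $\E\|F-Q\|_2^2\le2(\delta n+3\delta n)=8\delta n$.

We next bound the coefficients of $Q_u$.
Write $N(P)$ for the $\ell_1$-norm of the monomial coefficients of a polynomial $P$; this norm is submultiplicative.
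Let $J$ index the variables of $Q_u$, and let $\Sigma_J$ be the covariance of $\xi_J$.
The entries of $g=\Sigma_J^{-1/2}\xi_J$ are independent standard Gaussians.
Each is a linear form in $\xi_J$ with coefficient norm at most $\sqrt s/\sigma$.
The normalized Hermite polynomials satisfy $\sqrt{k+1}\,h_{k+1}(\tau)=\tau h_k(\tau)-\sqrt k\,h_{k-1}(\tau)$, so $N(h_k)\le2^k$.
Now $Q_u$ is a combination of at most $(s+1)^m$ products $\prod_lh_{k_l}(g(l))$ with $\sum_lk_l\le m$.
The coefficients of this combination have $\ell_2$-norm at most $1$.
Therefore, as a polynomial in $\xi_J$,
\[
N(Q_u)\le(s+1)^{m/2}(2\sqrt s/\sigma)^m\le(3s/\sigma)^m\le s^{2m}.
\]
It follows that $\bar Q_u(z)=Q_u(\bar z)$ is $W$-representable.

Finally, $\bar Q_u(\xi)=Q_u(\xi)$ unless an entry of $\xi_J$ is clipped, which has probability at most $2se^{-s^2/2}$.
In that event, $|F_u-\bar Q_u|\le2W$.
So clipping adds at most $8s^{6m+1}e^{-s^2/2}\le1/s\le\delta$ to the mean squared error of each unit.
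\end{proof}

\begin{theorem}\label{thm:main}
Suppose that each $z_t$ has law $\Gauss(0,\Sigma)$ and Assumption~\ref{ass:cov} holds.
For every \Mn-concave $f$ and every $T$, Algorithm~\ref{alg:winnow} with the parameters \eqref{eq:params} achieves
\[
\E[L_T]\le\eps nT+Kn,\qquad\text{where}\quad K\le\min\bigl\{(\ln d)^{O(m^2)},\ (2^m\rho)^{O(m)}\ln d\bigr\}
\]
and $m=O(1/(\sigma\eps)^2)$.
For independent signals, $K\le\exp(O(\eps^{-4}))\ln d$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:winnow} and~\ref{lem:approx} with $F=F^*$ give $\E[L_T]\le72\delta nT+Kn$, where
\[
K=72W^2\ln|\Psi|\le(m\kappa)^{O(m)}\ln d.
\]
Substituting the two terms of \eqref{eq:kappa} gives the stated bounds.
\end{proof}

In particular, the expected loss per round is at most $2\eps n$ as soon as $T\ge K/\eps$.

\paragraph{Time complexity.}
A round takes $O(n|\Psi|)$ arithmetic operations and exponentiations.
This is $n\,d^{O(1/(\sigma\eps)^2)}$ in Theorem~\ref{thm:main} and $(n/\eps)^{O(1/\eps)}$ in Theorem~\ref{thm:warm}, independently of $T$.
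The sets $J$ and the polynomials $Q_u$ appear only in the analysis.

\section{Corruptions and Adversarial Base Prices}\label{sec:robust}
We now give an adaptive adversary two powers.
At the start of round $t$, it chooses a \emph{base signal} $\mu_t$ from a known bounded set $\cP\subseteq\R^d$.
The signal is $z_t=\mu_t+\xi_t$, where $\xi_t\sim\Gauss(0,\Sigma)$ is drawn afresh, and the learner sees both $\mu_t$ and $z_t$.
At the end of the round, the adversary may corrupt the agent's action.

Let $\cN(\cP,\eta)$ be the least number of $\|\cdot\|_D$-balls of radius $\eta$ that cover $\cP$.
Algorithm~\ref{alg:cover} keeps one learner for each ball.
Its analysis treats the distance to the center as one more source of corruption.

\begin{algorithm}[t]
\caption{Algorithm for adversarial base signals}\label{alg:cover}
\begin{algorithmic}[1]
\State Cover $\cP$ by $\cN(\cP,\sigma\delta)$ balls of radius $\sigma\delta$.
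\State For each center, start a copy of Algorithm~\ref{alg:winnow} with the parameters \eqref{eq:params}.
\For{$t=1,\dots,T$}
\State Let $c_t$ be the first center with $\|\mu_t-c_t\|_D\le\sigma\delta$.
\State Run one round of the copy for $c_t$, with signal $\xi_t=z_t-\mu_t$, action set $X_t$, and feedback $x_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:robust}
Under Assumption~\ref{ass:cov}, with $K$ as in Theorem~\ref{thm:main}, Algorithm~\ref{alg:cover} achieves
\[
\E[L_T]\le\eps nT+Kn\cdot\cN(\cP,\sigma\eps/80)+8\,\E[C].
\]
\end{theorem}
\begin{proof}
For each center $c$, the map $F^c(\xi)=F^*(c+\xi)$ satisfies \eqref{eq:variation}.
Let $\bar Q^c$ be its approximation from Lemma~\ref{lem:approx}.
Apply Lemma~\ref{lem:winnow} to each copy and use the triangle inequality:
\[
L_T\le Kn\,\cN(\cP,\sigma\delta)+8\sum_t\|\bar Q^{c_t}(\xi_t)-F^{c_t}(\xi_t)\|_2^2+8\sum_t\|F^*(\mu_t+\xi_t)-F^{c_t}(\xi_t)\|_1+8C.
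\]
Given the past and $\mu_t$, the vector $\xi_t$ has law $\Gauss(0,\Sigma)$.
So each term of the first sum has expectation at most $9\delta n$.
By Lemma~\ref{lem:shift}, each term of the second has expectation at most $\delta n$.
The claim follows from $80\delta=\eps$.
\end{proof}

The case $\cP=\{0\}$ makes Theorem~\ref{thm:main} robust to corruption.
If $\cP$ is the intersection of $[-1,1]^d$ with a $k$-dimensional subspace, then $\cN(\cP,\eta)\le(3/\eta)^k$ for $\eta\le1$.
Thus an adversary who controls $k$ common price factors multiplies the additive term by a quantity independent of $d$.

\paragraph{Time complexity.}
Only one copy is updated in each round.
Finding $c_t$ takes $O(d\,\cN(\cP,\sigma\delta))$ further operations.

\section{Lower Bounds}\label{sec:lower}
In this section, $D(i)=1$ for all $i$, so $n=d$ and bundles are sets.
All instances are bounded and uncorrupted.
Learners may be randomized and computationally unbounded.
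We draw $f$ at random, so it suffices to treat deterministic learners.

We use a known family of matroids, which are elementary split matroids \citep{BKS23}.
The case $\Delta=1$ goes back to \citet{Knu74}, and \citet{BH18} introduced the use of such families in learning lower bounds.

\begin{lemma}\label{lem:matroid}
Let $1\le\Delta\le r$ be integers, and let $\cH$ be a family of sets with $|H\cap H'|\le r-2\Delta$ for distinct members.
The sets $S$ with $|S|\le r$ and $|S\cap H|\le r-\Delta$ for all $H\in\cH$ are the independent sets of a matroid $M(\cH)$.
\end{lemma}
\begin{proof}
The family is closed under subsets.
Let $S$ and $S'$ belong to it, with $|S|<|S'|$.
Call $H$ tight if $|S\cap H|=r-\Delta$.
Two tight sets would give $|S|\ge2(r-\Delta)-(r-2\Delta)=r$, which is impossible.
If no set is tight, any element of $S'\setminus S$ extends $S$.
If $H$ is tight, then $|S'\setminus H|>|S\setminus H|$, and any element of $S'\setminus(S\cup H)$ extends $S$.
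\end{proof}

\subsection{Independent Prices}
\begin{theorem}\label{thm:lower-indep}
Let $d$ be even and sufficiently large, and let $z_1,z_2,\dots$ be independent with law $\Gauss(0,I)$.
For every learner and horizon $T$, each of the following holds on some instance whose objective is a matroid rank function.
\begin{enumerate}
\item $\E[R_T]\ge\frac d{128}\min\{T,\lfloor\log_2(d/2)\rfloor\}$.
\item $\E[R_T]=\Omega(dT/(\log T)^{5/2})$, provided that $2\le T\le2^{d/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, take $d/2$ primary items and $d/2$ backup items, paired by a uniformly random bijection.
Let $f(x)$ count the pairs that $x$ meets.
A primary item $j$ costs $1/4$ and is in stock when $z(j)\le0$.
A backup item costs $1/2$ and is always in stock.
The agent buys a backup exactly when its partner is out of stock.
A wrong decision on a backup loses at least $1/4$ within its pair.

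Before round $t$, group the primary items by their stock histories.
The learner knows the group of each backup's partner, and the partner is uniformly distributed in that group.
There are at most $2^{t-1}$ groups.
So for $t\le\log_2(d/2)$, at least $d/4$ backups belong to groups of size $N\ge2$.
If $A$ members of such a group are now out of stock, the learner errs with probability at least $(A/N)(1-A/N)$.
The mean of this quantity is $(1-1/N)/4\ge1/8$.
The expected regret in the round is therefore at least $d/128$.

For the second claim, let $k$ be the least positive even integer with $2^k/(k\sqrt{2k})\ge2T$.
Then $k=O(\log T)$ and $k\le d$.
Following \citet{GS80}, classify the $k/2$-subsets of $[k]$ by their sum modulo $k$, and let $\cH_0$ be a largest class.
It has at least $2^k/(k\sqrt{2k})$ members, and any two share at most $k/2-2$ elements.
Form $\cH$ by keeping each member independently with probability $1/2$.
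Let $f$ be the rank function of the direct sum of $\lfloor d/k\rfloor$ independent copies of $M(\cH)$, with $r=k/2$ and $\Delta=1$.
Leftover items are loops and are never in stock.
Every other item $j$ is in stock when $z(j)\le0$.
Prices are fixed and distinct, and lie in $[1/3,2/3]$.

In each block, the agent runs the greedy algorithm on the stock in order of price.
The outcome depends on $\cH$ only through whether the $k/2$ cheapest items in stock form a member of $\cH$.
Indeed, smaller sets are independent, and exchanging one element of a member of $\cH_0$ gives a set outside $\cH_0$.
So each round reveals at most one hidden bit per block.

With probability at least $2^{-k}|\cH_0|/2\ge k^{-3/2}/3$, the stock of a block is a member of $\cH_0$ whose bit has not been revealed.
Buying the whole stock is then optimal with probability exactly $1/2$, and the wrong decision loses at least $1/3$.
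Hence $\E[R_T]\ge T\lfloor d/k\rfloor k^{-3/2}/18$.
\end{proof}

The first claim shows that the term $d\log d$ in Theorem~\ref{thm:main} is optimal for each fixed $\eps\le1/256$.
The second, with $\log T$ a small multiple of $\eps^{-2/5}$, shows that $K\ge\exp(\Omega(\eps^{-2/5}))$ is necessary when $\eps$ is small and $d\ge\eps^{-2/5}$.
Conversely, for $T\ge\ln^2d$, taking $\eps=\Theta((\log T)^{-1/4})$ in Theorem~\ref{thm:main} gives regret $O(dT/(\log T)^{1/4})$.
So under independent signals, the minimax regret is $dT/(\log T)^{\Theta(1)}$ throughout the range $\ln^2d\le T\le2^{d/2}$.

\subsection{Adversarial Base Prices}
The covering number in Theorem~\ref{thm:robust} is needed for every set $\cP$, up to a power and a change of scale.

\begin{theorem}\label{thm:lower-cover}
For every $\eta\in(0,1)$, there are $\sigma,c>0$ such that the following holds for all sufficiently large $d$.
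Let $\cP\subseteq[0,1]^d$, $\Sigma=\sigma^2I$, and $2\le T\le c\min\{\cN(\cP,\eta),e^d\}^c$.
Then every learner has $\E[R_T]\ge\eta dT/320$ on some instance whose objective is a matroid rank function.
\end{theorem}
\begin{proof}
Put $\ell=\lceil4/\eta\rceil$, $N=\lceil1000/\eta\rceil$, and $c=1/(2N^2)$.
We first find many base signals whose sublevel sets at a common threshold are far apart.

For $a\in\{0,\dots,N-1\}$, consider the grid of thresholds $(l+a/N)/\ell$, where $l=0,\dots,\ell-1$.
Call a number \emph{close} to a threshold if their distance is less than $1/(2\ell N)$.
A number is close to at most one of all these thresholds.
So for each $\mu\in\cP$, some grid has at most $d/N$ entries of $\mu$ close to it.
Hence one grid has this property on a set $\cP'\subseteq\cP$ with $\cN(\cP',\eta)\ge\cN(\cP,\eta)/N$.

For $\tau$ in that grid, put $H_\tau(\mu)=\{j:\mu(j)\le\tau\}$.
If $H_\tau(\mu)$ and $H_\tau(\mu')$ are within Hamming distance $\eta d/2$ for every such $\tau$, then $\|\mu-\mu'\|_D\le1/\ell+\eta/2\le\eta$.
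For each $\tau$, take a maximal subfamily of $\{H_\tau(\mu):\mu\in\cP'\}$ with pairwise distances greater than $\eta d/4$.
Grouping the points of $\cP'$ by their nearest members in these $\ell$ subfamilies gives parts of diameter at most $\eta$.
So for some $\tau$, the subfamily has at least $\cN(\cP',\eta)^{1/\ell}\ge NT$ members.
Among them are $T$ sets $H_t=H_\tau(\mu_t)$ with sizes in $[r,r+d/N]$ for some integer $r$.
With $\Delta=\lceil\eta d/20\rceil$ and $d$ large, these sets satisfy
\[
|H_t\cap H_{t'}|\le r+d/N-\eta d/8\le r-2\Delta\qquad(t\ne t').
\]

Form $\cH$ by keeping each $H_t$ independently with probability $1/2$, and let $f$ be the rank function of $M(\cH)$.
Item $j$ costs $1/2$ and is in stock when $z(j)\le\tau$.
The adversary plays $\mu_1,\dots,\mu_T$.
Choose $\sigma$ so that each noise entry reaches $1/(2\ell N)$ in absolute value with probability at most $1/(2N)$.
By Hoeffding's inequality, the stock $S_t$ differs from $H_t$ in at most $2d/N$ items, except with probability $e^{-cd}$.
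This holds in all $T$ rounds with probability at least $1/2$.
Fix such an outcome of the noise.

For $t'\ne t$, we have $|S_t\cap H_{t'}|\le r-2\Delta+2d/N\le r-\Delta$.
Thus the restriction of $f$ to $S_t$ depends only on whether $H_t\in\cH$, and earlier rounds reveal nothing about this bit.
The rank $f(S_t)$ is at least $r-2d/N$ if $H_t\notin\cH$, and at most $r-\Delta+2d/N$ otherwise.
The two values differ by at least $\Delta/2$.
The optimal utility is $f(S_t)/2$, while $f(\hat x_t)\le\min\{|\hat x_t|,f(S_t)\}$.
So the regret in round $t$ is at least $\bigl||\hat x_t|-f(S_t)\bigr|/2$, whose mean is at least $\Delta/8$.
Regret is nonnegative for all other outcomes of the noise, so $\E[R_T]\ge T\Delta/16$.
\end{proof}

\begin{corollary}\label{cor:char}
For a sequence of sets $\cP_d\subseteq[0,1]^d$, the following are equivalent.
\begin{enumerate}
\item For all fixed $\eps,\sigma\in(0,1]$, some learner achieves $\E[R_T]\le\eps dT+d^{O(1)}$ for all $T$ on all bounded \Mn-concave instances with base signals in $\cP_d$ and $\Sigma=\sigma^2I$.
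\item For every fixed $\eta>0$, we have $\cN(\cP_d,\eta)\le d^{O(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:robust} shows that the second statement implies the first.
For the converse, take $\sigma$ from Theorem~\ref{thm:lower-cover} and $\eps=\eta/640$.
Every horizon allowed in that theorem then satisfies $\eta dT/640\le d^{O(1)}$.
Hence $\min\{\cN(\cP_d,\eta),e^d\}\le d^{O(1)}$.
\end{proof}

\subsection{Submodular Objectives}
Every \Mn-concave set function is submodular.
The last theorem shows that Theorem~\ref{thm:main} fails for this larger class: the number of rounds needed rises from logarithmic to exponential.

\begin{theorem}\label{thm:lower-submod}
There is $c>0$ such that the following holds for all sufficiently large even $d$ and all $T\le e^{cd}$.
If $z_1,z_2,\dots$ are independent with law $\Gauss(0,I)$, then every learner has $\E[R_T]\ge cdT$ on some bounded instance with a monotone submodular objective.
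\end{theorem}
\begin{proof}
By greedy packing, there is a set $\cY_0\subseteq\{0,1\}^d$ of at least $2^{d/20}$ \emph{words} of weight $d/2$ with pairwise distances at least $d/3$.
Let $\cY$ contain a fixed word $y_0$, and each other word independently with probability $q=2^{-d/40}$.
Define
\[
g(a)=\frac{\max\{d/8-a,0\}^2}{d},\qquad
h(x)=\sum_{y\in\cY}g(\|x-y\|_1)-\frac{(|x|-d/2)^2}{d},\qquad
f(x)=\frac{h(x)}2+|x|.
\]
On each two-dimensional face of the cube, at most one word contributes to the sum.
Its mixed second difference is at most $2/d$, and that of the quadratic term is $-2/d$.
Also, the first differences of $h$ are at most $5/4$ in absolute value.
So $f$ is submodular and monotone.

All items are always in stock.
Put $\chi(j)=1$ if $z(j)\le0$ and $\chi(j)=-1$ otherwise.
Let $p_z(j)=1-\beta\chi(j)/2$ with $\beta=1/200$.
Then $2U_z(x)=h(x)+\beta\ip{\chi,x}$, and the instance is bounded.

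Every $y\in\cY$ has $2U_z(y)=d/64+\beta\ip{\chi,y}>\beta d$.
If $x$ is at distance $a\le d/8$ from such a word, then $2U_z(x)\le2U_z(y)-a/8+\beta a$.
Every other $x$ has $2U_z(x)\le\beta d$.
The agent therefore chooses a word of $\cY$ that maximizes $\ip{\chi,y}$.

Such an observation shows that one word is in $\cY$ and that the words preferred to it are not.
Given the history, each word outside $\cY_t=\{y_0,x_1,\dots,x_{t-1}\}$ thus lies in $\cY$ with probability at most $q$.
The recommendation is within distance $d/8$ of at most one word of $\cY_0$.
Unless that word is in $\cY\setminus\cY_t$, the recommendation is no better than the best word of $\cY_t$.
Since $\chi_t$ is independent of $\cY_t$, the maximal inequality for Rademacher sums gives
\[
2\,\E[U_{z_t}(\hat x_t)]\le\frac d{64}+\beta\,\E\max_{y\in\cY_t}\ip{\chi_t,y}+\beta qd\le\frac d{64}+\beta\sqrt{d\ln T}+\beta qd.
\]

On the other hand, $|\cY|\ge2^{d/50}$ with probability at least $1/2$.
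In that event, the Sauer--Shelah lemma gives a set $A$ of at least $c'd$ entries on which $\cY$ takes every pattern, where $c'>0$ is an absolute constant.
Choose a word as a function of $\chi_A$ alone, so that $y(j)=1$ exactly when $\chi(j)=1$, for $j\in A$.
This word has $\E\ip{\chi,y}=|A|/2$.
In the complementary event, $y_0$ gives mean zero.
Hence $2\,\E[U_{z_t}(x_t)]\ge d/64+\beta c'd/4$.
Comparing the two bounds proves the theorem for small enough $c$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}
An arbitrary \Mn-concave agent can be imitated to constant accuracy after $O(\log d)$ rounds with independent prices, and after polylogarithmically many rounds with correlated Gaussian signals.
The learner never estimates the objective, which would take exponentially many parameters.
It uses only the stability of optimal solutions that the exchange property provides.

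We leave four questions open.
First, with independent prices, the minimax regret per item and round lies between $(\log T)^{-5/2}$ and $(\log T)^{-1/4}$, and the correct exponent is unknown.
Second, we do not know whether correlated signals really need more than $O_{\eps,\sigma}(\log d)$ rounds.
Third, it would be valuable to obtain the relative error of Theorem~\ref{thm:warm} with an additive term nearly linear in $d$.
Finally, our time-varying action sets are boxes.
With general M-convex action sets, problem \eqref{eq:agent} includes matroid intersection, where one price can change many decisions.
It is natural to ask whether random prices make such changes rare enough for learning.

\end{document}
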